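# A Median of Three Affine Estimators Improves the Minimax Guarantee for Fixed-Length Confidence Intervals in Gaussian Regression over Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study fixed-length confidence intervals for the value $f(x_0)$ of a regression function. The design is fixed, the noise is Gaussian with known variance, and the admissible values of $f$ at $x_0$ and the design points form a convex compact set. Let $\epsilon\in(0,1/2)$, and let $z,z'$ be the upper normal quantiles of orders $\epsilon$ and $\epsilon/2$. At confidence level $1-\epsilon$, affine estimators are known to be minimax within the factor $z'/z$. We construct a nonlinear estimator, computed from two convex programs and a line search, which is minimax within the factor $2z'/(z+z')$. This more than halves the excess over 1. We also compute the best factor that affine estimators can guarantee over all such classes, and show that it is strictly larger at each of these levels. The new factor is the best possible in a comparison with three-point subproblems.

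**Keywords:** non-parametric regression, confidence intervals, minimax risk, nonlinear estimation, convex programming

## 1. INTRODUCTION

Suppose that a function $f:\mathbb R^k\to\mathbb R$ from a known class $\mathcal F$ is observed at fixed points,
$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$
where the $e_i$ are independent $N(0,\sigma^2)$ and $\sigma>0$ is known. The goal is a short confidence interval for $f(x_0)$. As in Juditsky, Nazin, Ljung, Nemirovski [2009], we measure an estimator by its $\epsilon$-risk, the half-length of the interval that it supports:
$$\mathcal R_\epsilon(\hat f;\mathcal F)=\inf\Big\{\delta:\ \sup_{f\in\mathcal F}P_f\{|\hat f-f(x_0)|>\delta\}<\epsilon\Big\}.$$
We write $\mathcal R^*_\epsilon(\mathcal F)$ for the infimum of this risk over all estimators, and $\mathcal R^A_\epsilon(\mathcal F)$ for its infimum over affine ones.

Let $q$ be the standard normal density and $Q(x)=\int_x^\infty q$. Throughout, $0<\epsilon<1/2$ and
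$$z=Q^{-1}(\epsilon),\qquad z'=Q^{-1}(\epsilon/2),\qquad \rho=z'/z .$$
Theorem 1 of Juditsky et al. [2009] states that, under the convexity assumption of Section 2, a convex program yields an affine estimator with
$$\mathcal R_\epsilon(\hat f;\mathcal F)\le\rho\,\mathcal R^*_\epsilon(\mathcal F). \tag{2}$$
The bound goes back to Donoho [1994], and Juditsky, Nemirovski [2009] extend the approach to other observation schemes. Donoho also showed that the affine minimax risk equals that of the hardest one-dimensional subproblem, which is a bounded normal mean problem. For that problem the minimax rules were found by Zeytinoglu, Mintz [1984], and the affine rules were studied by Stark [1992] and Drees [1999]. Cai, Low [2004] and Armstrong, Kolesár [2018] compare affine intervals with intervals of variable length.

To our knowledge, the best guarantees for the $\epsilon$-risk over general convex classes all come from affine estimators. Our aim is a guarantee that affine estimators cannot provide. We obtain it by confining one affine estimator to a band around a second one. Rules of this shape are classical, for example the limited translation rules of Efron, Morris [1971], and truncation also occurs in Zeytinoglu, Mintz [1984]. Our contribution is a choice of the two estimators and of the band that works for every convex class, together with its analysis.

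Section 2 fixes the assumptions, Section 3 states the results, and Section 4 describes the estimator. The proofs are in the appendix.

## 2. PROBLEM STATEMENT

Put $u_0=f(x_0)$, $u=(f(x_1);\dots;f(x_n))$ and $\bar u=(u_0;u)$. We make the same assumption as Juditsky et al. [2009].

**Assumption 1.** The set $\mathcal F_n=\{\bar u:\ f\in\mathcal F\}\subset\mathbb R^{n+1}$ is nonempty, convex and compact.

It covers their examples of Hölder-type, finite-dimensional and bounded monotone classes. No symmetry is required.

With $|\cdot|$ the Euclidean norm, define the modulus of continuity
$$S(x)=\tfrac12\max\{v_0-u_0:\ \bar u,\bar v\in\mathcal F_n,\ |u-v|\le2\sigma x\},\qquad x>0 .$$
Behind (2) are the inequalities $S(z)\le\mathcal R^*_\epsilon\le\mathcal R^A_\epsilon\le S(z')$, in which the lower bound uses two functions of the class. We use three. Set
$$\delta_0=\max\{S(z),\ \tfrac12S(z+z')\},\qquad \mathcal R^{(3)}_\epsilon(\mathcal F)=\sup\{\mathcal R^*_\epsilon(\mathcal G):\ \mathcal G\subset\mathcal F,\ \operatorname{card}\mathcal G\le3\}.$$

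For $\varphi\in\mathbb R^n$, let $\hat f_\varphi=\varphi^Ty+\varphi_0$, where $\varphi_0$ centres the range of the bias at zero. The maximal absolute bias and the standard deviation of $\hat f_\varphi$ are the convex functions
$$b(\varphi)=\tfrac12\max_{\bar u,\bar v\in\mathcal F_n}[\varphi^T(u-v)+v_0-u_0],\qquad \nu(\varphi)=\sigma|\varphi| .$$
By a *median estimator* we mean an estimator of the form
$$\hat f=\operatorname{med}\{\hat f_{\varphi_2}-c,\ \hat f_{\varphi_1},\ \hat f_{\varphi_2}+c\},\qquad c\ge0. \tag{3}$$

## 3. MAIN RESULT

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon\in(0,1/2)$. Put*
$$\kappa=\frac{2z'}{z+z'}=\frac{2\rho}{1+\rho}.$$
*The median estimator $\hat f$ of Section 4 satisfies*
$$\mathcal R_\epsilon(\hat f;\mathcal F)\le\kappa\,\delta_0\le\kappa\,\mathcal R^{(3)}_\epsilon(\mathcal F)\le\kappa\,\mathcal R^*_\epsilon(\mathcal F). \tag{4}$$
*For each $\epsilon$, $\kappa$ is the smallest constant such that $\mathcal R^*_\epsilon\le\kappa\mathcal R^{(3)}_\epsilon$ in all problems satisfying Assumption 1.*

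Note that $\kappa-1<(\rho-1)/2$. Also $\kappa<2$, whereas $\rho\to\infty$ as $\epsilon\to1/2$.

The next theorem shows that a finer analysis of affine estimators cannot give the factor $\kappa$. For $\beta\ge0$, let $\chi(\beta)$ be the root of $Q(\chi-\beta)+Q(\chi+\beta)=\epsilon$, and let
$$\kappa_A=\min_{\beta\ge0}\frac{2\chi(\beta)}{\beta+2z}.$$

**Theorem 2.** *Let $\epsilon\in(0,1/2)$. Under Assumption 1, $\mathcal R^A_\epsilon(\mathcal F)\le\kappa_A\mathcal R^*_\epsilon(\mathcal F)$, and equality holds in a problem with $\mathcal R^*_\epsilon>0$. Moreover, $\kappa<\kappa_A<2$.*

Donoho's reduction already expresses the best affine factor as a supremum over bounded normal mean problems. Theorem 2 locates that supremum for every $\epsilon$. The three factors compare as follows.

| $\epsilon$ | $\rho$, bound (2) | $\kappa_A$, best affine | $\kappa$, Theorem 1 |
|---|---|---|---|
| 0.25 | 1.706 | 1.391 | 1.261 |
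| 0.10 | 1.283 | 1.196 | 1.124 |
| 0.05 | 1.192 | 1.139 | 1.087 |
| 0.01 | 1.107 | 1.082 | 1.051 |

As $\epsilon\to0$,
$$z^2(\rho-1)\to\ln2\approx0.693,\qquad z^2(\kappa_A-1)\to\ln\frac4{3^{3/4}}\approx0.562,\qquad z^2(\kappa-1)\to\frac{\ln2}2\approx0.347. \tag{5}$$
We do not claim that $\kappa$ is the best factor attainable by any efficiently computable estimator.

All three excesses in (5) have order $1/\ln(1/\epsilon)$. When the modulus is separated from a linear function, median estimators improve this order as well.

**Theorem 3.** *Let Assumption 1 hold, let $\epsilon\in(0,1/2)$, and suppose that $S((2+3\alpha)z)\le2S(z)$ for some $\alpha>0$. Then there is a median estimator with*
$$\mathcal R_\epsilon(\hat f;\mathcal F)\le K\,S(z)\le K\,\mathcal R^*_\epsilon(\mathcal F),\qquad K=1+3z^{-2}e^{-2\alpha(1+\alpha)z^2}.$$

For fixed $\alpha$, $K-1=\epsilon^{4\alpha(1+\alpha)+o(1)}$ as $\epsilon\to0$. Affine estimators admit no such bound, because the extremal problem of Theorem 2 satisfies the hypothesis for every $\alpha$.

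## 4. CONSTRUCTION OF THE MEDIAN ESTIMATOR

Put
$$w=z+z',\qquad\Delta=z'-z,\qquad\beta_0=(\rho+\tfrac12)\Delta,\qquad g=z+\beta_0 .$$

1) Find a minimizer $\varphi_1$ of $b+z\nu$ and a minimizer $\varphi_*$ of $b+w\nu$. By Lemma 1 below, the optimal values are $S(z)$ and $S(w)$, so they determine $\delta_0$. Set $\delta=\kappa\delta_0$.

2) Move along the segment from $\varphi_1$ to $\varphi_*$, and let $\varphi_2$ be the first point at which $b+w\nu\le2\delta_0$. With $b_i=b(\varphi_i)$ and $\nu_i=\nu(\varphi_i)$, we have
$$b_1+z\nu_1\le\delta_0,\qquad b_2+w\nu_2\le2\delta_0. \tag{6}$$
Note that $\varphi_1=0$ implies $\varphi_2=0$. If $\varphi_2\ne0$, put
$$\beta=\frac{2\delta_0}{\nu_2}-w\ \ge\ \frac{b_2}{\nu_2},\qquad r=\frac{\varphi_1^T\varphi_2}{|\varphi_1||\varphi_2|}.$$

3) Use the estimator (3), with $c$ chosen as follows:

- (a) if $\varphi_2=0$, take $c=\delta$;
- (b) if $\varphi_2\ne0$ and $\beta\le\beta_0$, take $c=0$;
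- (c) if $\varphi_2\ne0$ and $\beta>\beta_0$, take $c=\delta-rg\nu_2$.

The confidence interval is $[\hat f-\delta,\hat f+\delta]$.

The estimator $\hat f_{\varphi_1}$ is tuned for one-sided errors, but at a given $f$ it may err in either direction. The band around $\hat f_{\varphi_2}$ makes one of the two directions unlikely. The tolerance $\epsilon$ therefore need not be split evenly between them.

**Example.** For the second-order class of Juditsky et al. [2009], $\mathcal F_n$ consists of the $\bar u$ with $|u_0|\le L$ and
$$|u_i-u_0-d^T(x_i-x_0)|\le\tfrac L2|x_i-x_0|^2,\qquad i=1,\dots,n,$$
for some $|d|\le L$. Here
$$b(\varphi)=L\Big|1-\sum_i\varphi^{(i)}\Big|+L\Big|\sum_i\varphi^{(i)}(x_i-x_0)\Big|+\frac L2\sum_i|\varphi^{(i)}|\,|x_i-x_0|^2,$$
where the $\varphi^{(i)}$ are the coordinates of $\varphi$. Step 1 thus consists of two second-order cone programs.

## Appendix A. PROOFS

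### A.1 Duality and the lower bound

The first two lemmas are standard; compare Juditsky et al. [2009] and Zeytinoglu, Mintz [1984].

**Lemma 1.** *For $x>0$, $\ \min_\varphi[b(\varphi)+x\nu(\varphi)]=S(x)$.*

*Proof.* The minimum exists because $b$ is continuous and nonnegative. The function $\varphi^T(u-v)+v_0-u_0+2\sigma x|\varphi|$ is convex in $\varphi$ and affine on the convex compact set $\mathcal F_n\times\mathcal F_n$, so the minimax theorem applies. Its infimum over $\varphi$ is $v_0-u_0$ if $|u-v|\le2\sigma x$, and $-\infty$ otherwise. ∎

**Lemma 2.** $\delta_0\le\mathcal R^{(3)}_\epsilon(\mathcal F)\le\mathcal R^*_\epsilon(\mathcal F)$.

*Proof.* The second inequality is clear. By the Neyman–Pearson lemma,
$$P_u(A)\le Q(t)\quad\Longrightarrow\quad P_v(A)\le Q(t-|u-v|/\sigma). \tag{7}$$

Let $\bar u,\bar v$ attain $S(z)$. Suppose that, at both points, an estimator errs by more than some $d<S(z)$ with probability less than $\epsilon$. Then $A=\{\hat f>u_0+d\}$ has $P_u(A)<Q(z)$ and $P_v(A)>1-\epsilon=Q(z-2z)$. This contradicts (7).

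Now let $\bar u,\bar v$ attain $S(w)$, and let $\bar m\in\mathcal F_n$ be their midpoint. Suppose the same holds at these three points with $d<S(w)/2$. One of the events $\{\hat f>m_0+d\}$ and $\{\hat f<m_0-d\}$ has $P_m$-probability less than $\epsilon/2=Q(z')$. By symmetry, assume it is the first. Since $v_0-m_0>2d$, its $P_v$-probability exceeds $1-\epsilon=Q(z'-w)$. As $|v-m|\le\sigma w$, this again contradicts (7). ∎

### A.2 Errors of a median estimator

Write $\hat f_i=\hat f_{\varphi_i}$. In this subsection $\delta$ and $z_1>0$ are any numbers with $b_1+z_1\nu_1\le\delta$. Each of the events $\{\hat f_1>u_0+\delta\}$ and $\{\hat f_1<u_0-\delta\}$ then has probability at most $Q(z_1)$.

**Lemma 3.** *If $\varphi_2=0$, $b_2\le2\delta$ and $c=\delta$, then $P_f\{|\hat f-u_0|>\delta\}\le Q(z_1)$ for all $f\in\mathcal F$.*

*Proof.* Here $\hat f_2$ is a constant and $\hat f_2-c\le u_0+\delta$. So $\hat f>u_0+\delta$ requires both $\hat f_1>u_0+\delta$ and $\hat f_2>u_0$. Likewise, $\hat f<u_0-\delta$ requires both $\hat f_1<u_0-\delta$ and $\hat f_2<u_0$. For a given $f$, at most one of these two errors is possible. ∎

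If $\nu_1,\nu_2>0$, let $\xi_1,\xi_2$ be the standardized noises of $\hat f_1,\hat f_2$. Then $\hat f_2-u_0=\nu_2(\eta+\xi_2)$ with a deterministic $|\eta|\le b_2/\nu_2$. By (3), the event $\{\hat f>u_0+\delta\}$ is contained in $I_+\cup O_+$, where
$$I_+=\Big\{\xi_1>z_1,\ \eta+\xi_2>\frac{\delta-c}{\nu_2}\Big\},\qquad O_+=\Big\{\xi_1\le z_1,\ \eta+\xi_2>\frac{\delta+c}{\nu_2}\Big\}. \tag{8}$$
Similarly, $\{\hat f<u_0-\delta\}\subset I_-\cup O_-$, where $I_-,O_-$ are obtained by reversing the signs of $\xi_1,\xi_2,\eta$.

We shall bound the events $I_\pm$ with the inequality
$$Q(\max\{z_1,\gamma-x\})+Q(\max\{z_1,\gamma+x\})\le Q(z_1)+Q(2\gamma-z_1),\qquad \gamma\ge z_1,\ x\in\mathbb R. \tag{9}$$
It follows from the convexity of $Q$ on $[0,\infty)$ when $|x|\le\gamma-z_1$, and from its monotonicity otherwise.

### A.3 Three Gaussian inequalities

In A.3 and A.4 we use the notation of Section 4, together with
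$$s=\frac\Delta w\in(0,1),\quad p=\frac zw,\quad \mu=\frac{w\Delta}2,\quad z_1=\kappa z,\quad B=g-z_1,\quad T=\frac{g+z_1}2 .$$
Direct substitution gives
$$\begin{gathered}p=\frac{1-s}2=\frac1{1+\rho},\quad \kappa=1+s,\quad\rho=\frac{1+s}{1-s},\quad \Delta^2=2s\mu,\quad z_1=z+p\Delta=2pz',\\ B=\Delta\big(\rho+\tfrac s2\big),\quad 2T=2z'+s\beta_0,\quad \Delta g=\mu(1+2s\rho),\quad\Delta T=\mu\big[1+s+s^2(\rho+\tfrac12)\big].\end{gathered} \tag{10}$$

**Lemma 4.** $\ \dfrac{\ln2}{1+3s}\le\mu\le\ln2$.

*Proof.* The hazard rate $\lambda=q/Q$ satisfies $0<\lambda'<1$. Indeed, $\lambda'=\lambda(\lambda-x)>0$, and $1-\lambda'(x)$ is the variance of a standard normal variable conditioned to exceed $x$. Since $\lambda(z')/\lambda(z)=2e^{-\mu}$, we get $\mu\le\ln2$.

The mean of $\lambda$ over $[z,z']$ is $(\ln2)/\Delta$, and both $\lambda(z)$ and $\lambda(z')$ are within $\Delta/2$ of it. Put $t=\Delta^2/(2\ln2)$. If $t\le1/3$, then
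$$\ln2-\mu\le\ln\frac{1+t}{1-t}\le3t\ln2=3s\mu,$$
where the second step uses convexity on $[0,1/3]$. If $t>1/3$, the inequality $\ln2-\mu\le3t\ln 2=3s\mu$ is trivial. ∎

**Lemma 5.** *Let $\xi_1,\xi_2$ be jointly normal, standard, with correlation $r\ge1-s$. Put $V(t)=P\{\xi_1\le z_1,\ \xi_2>2T-rg+t\}$. Then*
$$V(0)+V(2\beta_0)\le0.153\,q(z_1)/T .$$

*Proof.* If $r=1$, both terms vanish. Otherwise write $r=\cos\vartheta$ with $0<\vartheta<\pi/2$, and $\xi_2=r\xi_1+\zeta\sin\vartheta$ with $\zeta$ standard normal and independent of $\xi_1$. In the $(\xi_1,\zeta)$-plane, the event defining $V(0)$ is the wedge
$$W=\{(z_1,a)+l(-\sin\omega,\cos\omega):\ l>0,\ 0\le\omega<\vartheta\},\qquad a=2T\tan(\vartheta/2).$$
Polar coordinates at its apex give
$$V(0)=q(z_1)q(a)\int_0^\vartheta J(\psi(\omega))\,d\omega,$$
where
$$\psi(\omega)=a\cos\omega-z_1\sin\omega,\qquad J(x)=\int_0^\infty le^{-lx-l^2/2}\,dl=-(Q/q)'(x).$$

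The function $\psi$ decreases on $[0,\vartheta]$. Also $\psi(\vartheta)=(rg-z_1)\tan(\vartheta/2)\ge0$, because $r\ge2p$ and $g\ge z'$. Hence $\psi''=-\psi\le0$, and concavity gives $\psi(\omega)\ge a(1-\omega/\vartheta)$. Since $J$ decreases and $\vartheta/a\le1/T$,
$$V(0)\le\frac{q(z_1)q(a)}T\int_0^aJ(x)\,dx=\frac{q(z_1)}T\Big[\tfrac12e^{-a^2/2}-Q(a)\Big].$$
The bracket has derivative $q(a)(1-a\sqrt{\pi/2})$. Its maximum is therefore $\frac12e^{-1/\pi}-Q(\sqrt{2/\pi})<0.1513$.

The event defining $V(2\beta_0)$ is $W+(0,h)$ with $h=2\beta_0/\sin\vartheta$. On $W$ we have $\zeta\ge a$, so $V(2\beta_0)\le e^{-ah-h^2/2}V(0)$. Now $ah=4T\beta_0/(1+r)$, $\sin^2\vartheta\le2s$ and $\rho\ge1+2s$. By (10) and Lemma 4,
$$ah+\frac{h^2}2\ge2T\beta_0+\frac{\beta_0^2}s\ge2\mu\big(\tfrac32+2s\big)\big(\tfrac52+3s\big)\ge7\mu(1+3s)\ge7\ln2 .$$
Finally, $0.1513\,(1+2^{-7})<0.153$. ∎

**Lemma 6.** $\ Q(z_1)+Q(z_1+2B)+0.153\,q(z_1)/T<\epsilon$.

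*Proof.* We must show that $E_1-0.153>E_2$, where
$$E_1=\frac{T\,[Q(z)-Q(z_1)]}{q(z_1)},\qquad E_2=\frac{T\,Q(z_1+2B)}{q(z_1)}.$$
Put $\Pi=1+(s^2+s^3)/2$ and $\Lambda=2.415+9.41s$. By (10),
$$p\Delta T=\tfrac\mu2\,\Pi,\qquad p\Delta(z_1+2B)=\tfrac\mu2\,(1+3s+5s^2-s^3).$$

*Bound on $E_1$.* Let $t=(z_1^2-z^2)/2=\mu U/2$, where $U=1-\frac32s+\frac12s^3\in(0,1)$. On $[z,z_1]$ the concave function $(z_1^2-x^2)/2$ lies above its chord. Thus
$$E_1=T\int_z^{z_1}e^{(z_1^2-x^2)/2}dx\ge\frac{\mu\Pi}2\cdot\frac{e^t-1}t .$$
Using $t/(e^t-1)\le1-t/2+t^2/12$ and Lemma 4,
$$\frac\Pi{E_1}\le\frac2\mu-\frac U2+\frac{\mu U^2}{24}\le\frac{2(1+3s)}{\ln2}-\frac12+\frac{3s}4+\frac{\ln2}{24}\le\Lambda .$$
Consequently
$$\Lambda(E_1-0.153)\ge D(s):=0.63-1.44s+\tfrac12s^2+\tfrac12s^3 .$$
Expanding,
$$D'+(2.29+8s)D=0.0027+s(2.7424-9.875s+9.145s^2)+s^2(2s-1)^2 .$$
This is positive for $s\ge0$, because the middle quadratic has negative discriminant. So $D(s)e^{2.29s+4s^2}$ increases, and
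$$\Lambda(E_1-0.153)\ge0.63\,e^{-2.29s-4s^2}. \tag{11}$$

*Bound on $E_2$.* Since $\rho\ge1+2s+2s^2+2s^3$,
$$\big(\rho+\tfrac s2\big)(1+2s\rho)\ge1+4.5s+11s^2+20s^3\ge(1+3s)(1+1.5s+6.5s^2).$$
By (10) and Lemma 4, it follows that $2Bg\ge\ln4+2.07s+9s^2$. With $Q(x)\le q(x)/x$ and $\Pi\le e^{s^2}$, we obtain
$$E_2\le\frac{T\,e^{-2Bg}}{z_1+2B}\le\frac{e^{-2.07s-8s^2}}{4(1+3s+4s^2)} .$$
Also $\Lambda\le2.51(1+3s+4s^2)$, since the difference $0.095-1.88s+10.04s^2$ has negative discriminant. Therefore
$$\Lambda E_2\le0.6275\,e^{-2.07s-8s^2}. \tag{12}$$

The logarithm of the ratio of the right-hand sides of (11) and (12) is
$$\ln(0.63/0.6275)-0.22s+4s^2\ge0.0039-0.0031>0 .$$
This proves the lemma. ∎

### A.4 Proof of Theorem 1

By Lemma 2, (4) reduces to $\mathcal R_\epsilon(\hat f;\mathcal F)\le\delta$. By (6) we have $b_1+z_1\nu_1\le\delta$, so A.2 applies.

**Case (a).** By Lemma 3, the error probability is at most $Q(z_1)<\epsilon$.

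In the other two cases,
$$\delta/\nu_2=\kappa(w+\beta)/2=z'+(1-p)\beta,\qquad z'-p\beta_0=z+p\Delta/2. \tag{13}$$

**Case (b).** Here $\hat f=\hat f_2$, and the error probability is at most
$$H(\beta)=Q(z'-p\beta)+Q(z'+(2-p)\beta).$$
By (13), both arguments are positive on $[0,\beta_0]$, so $H$ is convex there. Clearly $H(0)=\epsilon$.

Convexity of $Q$ gives $Q(z+p\Delta/2)\le(1-p/4)\epsilon$. Log-concavity of $Q$ gives $Q(z+t\Delta)\le2^{-t}\epsilon$ for $t\ge1$. The second argument in $H(\beta_0)$ exceeds $z+(2\rho+1)\Delta$, so
$$H(\beta_0)\le\big(1-p/4+2^{-2\rho-1}\big)\epsilon\le\epsilon .$$
The last step holds because $1/p=1+\rho\le2^{2\rho-1}$ for $\rho\ge1$.

Thus $H(\beta)\le\epsilon$. At any half-length greater than $\delta$ the corresponding bound is strictly less than $\epsilon$, so the risk is at most $\delta$.

**Case (c).** We first show that $r\ge1-s$. This is clear if $\varphi_2=\varphi_1$. Otherwise $b+w\nu$ equals $2\delta_0$ at $\varphi_2$ and exceeds $2\delta_0$ on $[\varphi_1,\varphi_2)$. Evaluate it at $\varphi_2+t(\varphi_1-\varphi_2)$ as $t\downarrow0$. Convexity of $b$ and differentiability of $\nu$ at $\varphi_2$ give
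$$2\delta_0<2\delta_0+t\,(b_1+wr\nu_1-2\delta_0)+o(t).$$
Hence $b_1+wr\nu_1\ge2\delta_0\ge2b_1+2z\nu_1$, and $r\ge2z/w=1-s$.

By (13), $\delta/\nu_2\ge z+\beta_0=g$. So $c\ge0$, and $G:=(\delta+c)/(r\nu_2)\ge g\ge z_1$.

Write $\xi_2=r\xi_1+\sqrt{1-r^2}\,\zeta$ with $\zeta$ standard normal and independent of $\xi_1$. Put $X=(\eta+\sqrt{1-r^2}\,\zeta)/r$. Given $\zeta$, the events $I_\pm$ of (8) have probabilities $Q(\max\{z_1,g\mp X\})$. By (9),
$$P(I_+)+P(I_-)\le Q(z_1)+Q(z_1+2B).$$

Given $\zeta$, the probabilities of $O_+$ and $O_-$ add up to
$$[Q(G-X)-Q(z_1)]_++[Q(G+X)-Q(z_1)]_+=[Q(G-|X|)-Q(z_1)]_+ .$$
This is nondecreasing in $|X|$, and $|X|$ is stochastically nondecreasing in $|\eta|$. For an upper bound we may therefore take $\eta=\beta$, which gives
$$P(O_+)+P(O_-)\le P\{\xi_1\le z_1,\ \xi_2>rG-\beta\}+P\{\xi_1\le z_1,\ \xi_2>rG+\beta\}.$$
By (13) and (10), $rG-\beta=2z'+s\beta-rg\ge2T-rg$. So the right-hand side is at most $V(0)+V(2\beta_0)$.

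Lemmas 5 and 6 now bound the error probability by a number less than $\epsilon$, uniformly in $f$. This proves (4).

**Optimality of $\kappa$.** Take $n=1$, $\sigma=1$, and the class $\mathcal C(\tau)$ of constant functions $f\equiv t$ with $|t|\le\tau$.

Under the uniform prior on $t$, any interval of half-length $d$ covers $t$ with probability at most $1-2Q(d)+q(0)/\tau$. Indeed, the observations with $|y|\le\tau$ contribute at most $1-2Q(d)$, and the remaining ones have probability at most $q(0)/\tau$. Hence $\liminf_{\tau\to\infty}\mathcal R^*_\epsilon(\mathcal C(\tau))\ge z'$.

Since $\kappa=z'/(w/2)$, it remains to show that $\mathcal R^{(3)}_\epsilon(\mathcal C(\tau))\le w/2$. Fix $d>w/2$ and $t_1<t_2<t_3$.

- If $t_3-t_1\le2d$, a constant estimator is within $d$ of all three points.
- If both gaps exceed $2d$, pick $\theta\in(z',2d-z)$. Output $t_1$ if $y<t_2-\theta$, output $t_3$ if $y>t_2+\theta$, and output $t_2$ otherwise. The error probability is at most $\max\{2Q(\theta),Q(2d-\theta)\}<\epsilon$.
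- In the remaining case we may assume by symmetry that $t_2-t_1\le2d<t_3-t_1$. Let $t_*$ be the largest $t_i$ less than $t_3-2d$. Output $t_3-d$ if $y>(t_*+t_3)/2$, and $t_1+d$ otherwise. At $t_3$ and at each $t_i\le t_*$, the error probability is at most $Q(d)<\epsilon$. If $t_2>t_*$, both outputs are within $d$ of $t_2$. ∎

### A.5 Proof of Theorem 3

Let $\varphi_1$ minimize $b+z\nu$, and let $\varphi_2$ minimize $b+(2+3\alpha)z\nu$. Put $\delta=KS(z)$ and $z_1=Kz$. By Lemma 1 and the hypothesis,
$$b_1+z_1\nu_1\le\delta,\qquad b_2+(2+3\alpha)z_1\nu_2\le2\delta .$$
If $\varphi_1=0$, the constant $\hat f_1$, itself of the form (3), has risk at most $S(z)$. If $\varphi_2=0$, apply Lemma 3.

Otherwise take $\gamma=(1+\alpha)z_1$ and $c=\delta-\gamma\nu_2\ge0$. In (8),
$$P(I_\pm)\le Q(\max\{z_1,\gamma\mp\eta\}),\qquad P(O_\pm)\le Q((1+2\alpha)z_1).$$
Since $Q/q$ decreases, $Q(x')\le Q(x)e^{-(x'^2-x^2)/2}$ for $x'\ge x$. Put $\theta=e^{-2\alpha(1+\alpha)z^2}$, so that $(K-1)z^2=3\theta$. By (9), the error probability is at most
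$$Q(z_1)+3Q((1+2\alpha)z_1)\le(1+3\theta)Q(z_1)\le(1+3\theta)e^{-3\theta}\epsilon<\epsilon .$$
Finally, $S(z)\le\mathcal R^*_\epsilon$ by Lemma 2. ∎

### A.6 Proof of Theorem 2 and of (5)

The function $\chi$ increases from $\chi(0)=z'$, and $\chi(\beta)-\beta$ strictly decreases to $z$. It is convex, because $Q$ is convex on $[0,\infty)$. The ratio $2\chi(\beta)/(\beta+2z)$ tends to 2 from below as $\beta\to\infty$. Its minimum is therefore attained at some $\beta_*$, and $\kappa_A<2$.

With $p=z/w$, for every $\beta\ge0$,
$$\chi(\beta)>(1-p)(\beta+z)+pz'=\tfrac\kappa2(\beta+2z).$$
Thus $\kappa_A>\kappa$.

An affine estimator with maximal absolute bias $b$ and standard deviation $\nu$ has risk $\Gamma(b,\nu)=\nu\chi(b/\nu)$, where $\Gamma(b,0)=b$. The function $\Gamma$ is convex, positively homogeneous, and nondecreasing in each argument.

*Upper bound.* Take the two pairs $(b_i,\nu_i)$ from (6).

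- Suppose $b_1\ge\beta_*\nu_1$. The inequality $\Gamma(b,\nu)\le\kappa_A(b+z\nu)$ holds at $(1,0)$ and $(\beta_*,1)$, hence on the cone they span. So $\Gamma(b_1,\nu_1)\le\kappa_A\delta_0$.
- Suppose $b_2\le\beta_*\nu_2$. The inequality $\Gamma(b,\nu)\le\frac12\kappa_A(b+w\nu)$ holds at $(0,1)$ and $(\beta_*,1)$, hence on the cone they span. So $\Gamma(b_2,\nu_2)\le\kappa_A\delta_0$.
- Otherwise, some convex combination $(b,\nu)$ of the two pairs has $b=\beta_*\nu$. Both pairs satisfy $b_i+2z\nu_i\le2\delta_0$, so $\Gamma(b,\nu)=\frac12\kappa_A(b+2z\nu)\le\kappa_A\delta_0$. The same combination of $\varphi_1$ and $\varphi_2$ has bias at most $b$ and standard deviation at most $\nu$.

In each case $\mathcal R^A_\epsilon\le\kappa_A\delta_0\le\kappa_A\mathcal R^*_\epsilon$.

*Equality.* For the class $\mathcal C(2z)$ we have $S(x)=\min\{x,2z\}$. The hypothesis of Theorem 3 holds for every $\alpha$, and letting $\alpha\to\infty$ gives $\mathcal R^*_\epsilon=z$. By Lemma 1, any affine estimator with weights $\varphi$ has risk at least
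$$\Gamma(b(\varphi),\nu(\varphi))\ge\tfrac12\kappa_A[b(\varphi)+2z\nu(\varphi)]\ge\tfrac12\kappa_AS(2z)=\kappa_Az .$$

*The limits (5).* By Lemma 4, $s=2\mu/w^2\to0$ and $\mu\to\ln2$. Hence $z\Delta\to\ln2$, which gives the limits for $\rho$ and $\kappa$.

Next, $\kappa_A\le\rho$ by taking $\beta=0$. So $\beta_*+z<\chi(\beta_*)\le\rho(z+\beta_*/2)$, which shows that $z\beta_*$ stays bounded. Since $Q(z+t/z)/Q(z)\to e^{-t}$ locally uniformly in $t$,
$$\frac{2\chi(x/z)}{x/z+2z}=1+\frac{\ln(2\cosh x)-x/2+o(1)}{z^2}$$
locally uniformly in $x\ge0$. The minimum of $\ln(2\cosh x)-x/2$ is $\ln(4/3^{3/4})$, attained at $\tanh x=1/2$. ∎
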